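\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\overset{D}{\longrightarrow}}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Av}{Av}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Motif-based tests for bipartite networks\\ down to the appearance threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
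\maketitle

\begin{abstract}
Motif frequencies can be used to check whether node degrees explain the topology of a
bipartite network. Under the bipartite expected degree distribution (B-EDD) model, Ouadah,
Latouche and Robin compare the frequency of a motif with an estimate built from star
frequencies. They state that their statistic is asymptotically standard normal if the
density decays slowly enough. We show that, under this condition, it tends to zero whenever
the nodes of at least one type are heterogeneous. For every connected non-star motif, we
then construct an exactly centred version of the numerator and an estimator of its variance.
The studentized statistic is asymptotically standard normal if and only if the expected count
of every subgraph of the motif diverges. The result comes with a finite-sample error bound.
It covers dense and sparse networks, any ratio between the two dimensions, and homogeneous or
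nearly homogeneous nodes. We also give a closed-form normalization of the original numerator
and prove a gain in power against local alternatives.
\end{abstract}

\section{Introduction}

A bipartite network records interactions between two kinds of entities, such as plants and
their pollinators. Some entities have many more partners than others, and a basic question is
whether this imbalance accounts for the whole structure of the network. Small subgraphs, or
motifs, offer a way to answer it: their frequencies are compared with those predicted by a
null model that reproduces the degrees.

\bigskip
\citet{OLR} carry out this programme for the bipartite expected degree distribution (B-EDD)
model. In this model the probability of a motif $s$ is a function of star probabilities, so it
has a plug-in estimate $\Fbar_s$. Let $F_s$ be the observed frequency and $d$ the number of
edges of $s$. Their main result (Theorem~1; we use the numbering of the arXiv version) states
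that
\begin{equation}\label{eq:W}
W_s=(F_s-\Fbar_s)\Big/\sqrt{\widehat\Var(F_s)}
\end{equation}
tends to $\Ncal(0,1)$ when the dimensions $m,n$ are proportional and the density is of order
$m^{-a}n^{-b}$, with $a,b>0$ and $a+b<2/d$. The proof treats the fluctuations of $\Fbar_s$ as
negligible. In this range, however, they cancel the leading fluctuations of $F_s$. Those
authors observe departures from normality in simulations and suggest a delta-method
correction, for which they give no limit theorem.

\bigskip
Motif counts centred at their true mean are well understood. For Erd\H{o}s--R\'enyi graphs,
\citet{Ruc} found the exact range of asymptotic normality and \citet{BKR} gave a rate.
\citet{CCCB} cover sparse graphon models down to the appearance threshold. These results do
not apply to a statistic whose leading terms cancel. With estimated degree parameters,
\citet{GL} treat the triangle for densities between $n^{-1}$ and $n^{-2/3}$, and \citet{JKL}
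treat signed triangles and quadrilaterals. \citet{Jan} treats tree counts given the degrees,
when the average degree is bounded. The closest general theory is that of
\citet{LM24,LM26} for degenerate $U$-statistics of row-column exchangeable arrays. The second
paper proves the uniform validity of a studentized statistic across degeneracy regimes, and
applies it to particular tests of product form. It assumes proportional dimensions and a bounded
kurtosis for each orthogonal projection. The latter assumption excludes sparse binary
networks, where a centred edge indicator has a kurtosis of the order of the inverse density.

\bigskip
We obtain a valid test for every connected non-star motif, under a necessary and sufficient
condition on the density (Theorem~\ref{thm:main}). The statistic is the same in all regimes,
although the order of its variance depends on the density, on the dimensions and on the
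heterogeneity of each node type. We also find the correct normalization of $F_s-\Fbar_s$, and
show that $W_s$ collapses to zero in the range $a+b<2/d$ but is standard normal in a sparser
range (Theorem~\ref{thm:plugin}). In the range $a+b<2/d$, the new test detects local departures
at the best possible rate, in the directions to which the motif is sensitive
(Theorem~\ref{thm:power}).

\bigskip
Section~\ref{sec:model} introduces the model and the centred statistic.
Section~\ref{sec:tests} states the results, and Section~\ref{sec:proofs} contains their proofs.

\section{Motifs in the bipartite expected degree model}\label{sec:model}

The observed graph $\Gcal$ has $m$ top nodes, $n$ bottom nodes, edge set $\Ecal$ and incidence
matrix $(G_{ij})$. We put $N=m+n$ and $(m)_k=m(m-1)\cdots(m-k+1)$.

\subsection{Bipartite expected degree model}

Let $\rho>0$ and let $g,h\ge0$ be functions on $[0,1]$ with integral one. The latent variables
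$U_i,V_j$ are independent and uniform on $[0,1]$. Given $(U,V)$, the $G_{ij}$ are independent
Bernoulli variables with parameters
\[
\pi_{ij}=\rho\,g(U_i)h(V_j).
\]
Write $g_k=\int g^k$ and $h_k=\int h^k$. We measure the heterogeneity of the top nodes by
\[
\eps_g^2=g_3-g_2^2=\frac12\iint g(u)g(u')\{g(u)-g(u')\}^2\,du\,du',
\]
and we denote by $\omega_g$ the essential oscillation of $g$ on $\{g>0\}$. Both vanish exactly
when $g$ is constant on this set. For $K\ge2$, let $\Mcal_K$ be the class of models such that
\[
g,h\le K,\qquad \pi_{ij}\le1-1/K,\qquad \omega_g\le K\eps_g,\qquad \omega_h\le K\eps_h .
\]

\begin{remark}
The constraint $\pi_{ij}\le1$ forces $g$ and $h$ to be bounded. Any fixed pair $(g,h)$,
constant or not, belongs to a single class $\Mcal_K$ for all densities that keep the $\pi_{ij}$
away from one. Drifting functions are allowed too. For instance, if $f$ is fixed, $\int f=0$
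and $|f|\le1/2$, one value of $K$ suits $g=1+tf$ for all $t\in[0,1]$.
\end{remark}

\subsection{Bipartite motifs and a centred contrast}

\paragraph{Motifs.}
A motif $H$ is a bipartite graph with $p_H$ top nodes, $q_H$ bottom nodes and $|H|$ edges. All
maps between graphs preserve the node types. A \emph{position} of $H$ is an injective map from
its nodes to those of $\Gcal$. An \emph{embedding} of $H$ in a graph $A$ is an injective map
that sends edges to edges. We write $\inj(H,A)$ for the number of embeddings, and
$\aut(H)=\inj(H,H)$. The frequency of $H$ and the order of its expected count are
\[
F_H=\frac{\inj(H,\Gcal)}{(m)_{p_H}(n)_{q_H}},\qquad \mu_H=m^{p_H}n^{q_H}\rho^{|H|}.
\]
For a motif $t$, set
\[
\Psi_t=\min\{\mu_H:H\subset t,\ |H|\ge1\},\qquad \Phi_t=\min(m,n,\Psi_t).
\]
Every subgraph of $t$ with at least one node satisfies $\mu_H\ge\Phi_t$.

\paragraph{Stars.}
A connected motif is a top star if $p_H=1$ and a bottom star if $q_H=1$; an edge is both. The
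frequencies of the top and bottom stars with $k$ edges are $\Gamma_k$ and $\Lambda_k$, and $F_1$
is the edge frequency. We put $\hat g_k=\Gamma_k/F_1^k$ and $\hat h_k=\Lambda_k/F_1^k$.

From now on, $s$ is a connected non-star motif with $d$ edges, $\Psi=\Psi_s$ and $\Phi=\Phi_s$.
Each node of $s$ has a neighbour of degree at least two, since otherwise $s$ would be a star.
We denote by $\Ccal_s$ the set of connected subgraphs of $s$ with at least one edge, up to
isomorphism. With $u$ and $v$ running over the top and bottom nodes of $s$,
\[
\phi_s:=\E F_s=\rho^d\prod_ug_{\deg u}\prod_vh_{\deg v},\qquad
\Fbar_s=F_1^d\prod_u\hat g_{\deg u}\prod_v\hat h_{\deg v}.
\]
The estimate $\widehat\Var(F_s)$ in \eqref{eq:W} results from the same substitution of
$(F_1,\hat g_k,\hat h_k)$ for $(\rho,g_k,h_k)$ in the exact expression of $\Var(F_s)$.

\paragraph{The contrast.}
For each edge $a=uv$ of $s$, add a new top node $t_a$ and a new bottom node $b_a$. On this
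enlarged node set, let $s^+$ have the edges $uv$ and $t_ab_a$, and let $s^-$ have the edges
$ub_a$ and $t_av$. Thus $s^+$ consists of $s$ and $d$ isolated edges, while $s^-$ is the
disjoint union of the stars of $s$. Each node $w$ has the same degree $\deg w$ in $s^+$ and in
$s^-$. We define
\[
D_s=F_{s^+}-F_{s^-}.
\]
This is the quantity
$F_1^d(F_s-\Fbar_s)=F_sF_1^d-\prod_u\Gamma_{\deg u}\prod_v\Lambda_{\deg v}$ with each product
computed on disjoint positions. Contrasts between graphs with equal degrees are not new:
\citet{LM26} compares two $4$-cycles with an $8$-cycle.

A \emph{signed embedding} $\psi$ of $H$ is either an embedding in $s^+$, with $\sgn\psi=1$, or
an embedding in $s^-$, with $\sgn\psi=-1$. A map that is both is counted once with each sign.

\subsection{Moments of the contrast}

For a pair $e=(i,j)$, put $\xi_e=G_e-\pi_e$ and $v_e=\pi_e(1-\pi_e)$. For a set $S$ of pairs,
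$G_S$, $\xi_S$, $\pi_S$ and $v_S$ are the products over $S$. If $f$ is a multilinear polynomial
in the $G_e$, then $\partial_Sf$ is its mixed derivative in the variables indexed by $S$.

\begin{proposition}\label{prop:moments}
Under the B-EDD model, $\E(D_s\mid U,V)=0$ and
\[
\sigma_s^2:=\Var(D_s\mid U,V)=\sum_{S\ne\emptyset}(-1)^{|S|+1}v_S\,
\E\{(\partial_SD_s)^2\mid U,V\}.
\]
\end{proposition}

\begin{proof}
At a given position, the conditional probability of a motif depends only on the degrees of its
nodes. This proves the first claim. The $\xi_T$ are conditionally orthogonal, so any
$f=\sum_Tc_T\xi_T$ satisfies
\begin{equation}\label{eq:jack}
\sum_{|S|=k}v_S\,\E\{(\partial_Sf)^2\mid U,V\}=\sum_T\binom{|T|}{k}c_T^2v_T .
\end{equation}
Summing over $k\ge1$ with alternating signs proves the second claim.
\end{proof}

The variance formula is an instance of the iterated jackknife identity \citep{BH}. It leads to
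the estimator
\[
\hat\sigma_s^2=\sum_{\emptyset\ne S\subset\Ecal}(-1)^{|S|+1}(\partial_SD_s)^2
\prod_{e\in S}(1-\hat\pi_e),\qquad
\hat\pi_{ij}=\min\Big(1,\frac{G_{i+}G_{+j}}{G_{++}}\Big),
\]
where $+$ denotes summation over an index. For $S\subset\Ecal$, the derivative $\partial_SD_s$
is obtained from $D_s$ by keeping only the embeddings that cover $S$. It vanishes when
$|S|>2d$. Throughout, a ratio is set to zero if it is undefined or involves a non-positive
variance estimate.

\section{Tests for bipartite networks}\label{sec:tests}

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on
$K$ and on the motifs involved. Under framework (A) below, they may also depend on its fixed
ingredients.

\subsection{Asymptotic normality of the contrast}

Our statistic is
\[
Z_s=D_s/\hat\sigma_s .
\]
The distance $d_{BL}$ between two laws is the supremum of $|\E\varphi(X)-\E\varphi(Y)|$ over the
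$1$-Lipschitz functions $\varphi$ bounded by one. It metrizes convergence in distribution.

\begin{theorem}\label{thm:main}
Let $s$ be a connected non-star motif and let $K\ge2$.
\begin{itemize}
\item[(i)] There is a constant $C=C(s,K)$ such that, for all $m\ge p_s+d$, all $n\ge q_s+d$ and
every model in $\Mcal_K$,
\[
d_{BL}\big(Z_s,\Ncal(0,1)\big)\le C\,\Phi^{-1/2}.
\]
\item[(ii)] Along any sequence of models in $\Mcal_K$ with $m,n\to\infty$,
\[
Z_s\tod\Ncal(0,1)\quad\Longleftrightarrow\quad\Psi\to\infty .
\]
\end{itemize}
\end{theorem}

The condition $\Psi\to\infty$ says that the density is above the threshold at which $s$ appears
in the graph. Part (i) follows from the next two results, in which
\[
\theta_H=\eps_g^{\mathbf 1\{q_H=1\}}\,\eps_h^{\mathbf 1\{p_H=1\}},\qquad
\Theta=\sum_{H\in\Ccal_s}\frac{\theta_H^2}{\mu_H},
\]
with $0^0=1$. Note that $\Theta>0$, because $\theta_s=1$.

\begin{proposition}\label{prop:clt}
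Consider a model in $\Mcal_K$ with $\Phi$ larger than a constant depending on $s$ and $K$. There
is an event $\Omega$, determined by $(U,V)$, such that $\Prob(\Omega^c)\lesssim1/\Phi$ and, on
$\Omega$,
\begin{itemize}
\item[(i)] $\sigma_s^2\asymp\rho^{4d}\,\Theta$;
\item[(ii)] the conditional law of $D_s/\sigma_s$ is at $d_{BL}$-distance $O(\Phi^{-1/2})$ from
$\Ncal(0,1)$.
\end{itemize}
\end{proposition}

\begin{lemma}\label{lem:var}
Under the same assumptions, on $\Omega$,
\[
\E\big[\min\{1,(\hat\sigma_s^2/\sigma_s^2-1)^2\}\mid U,V\big]\lesssim1/\Phi .
\]
\end{lemma}

\noindent{\sl Sketch of proof.}
We expand $D_s$ on the products $\xi_S$. The connected sets $S$ of shape $H$ contribute a
variance of exact order $\rho^{4d}\theta_H^2/\mu_H$, so the contributions of stars may vanish or
nearly vanish. The main difficulty is that disconnected sets, which can produce non-Gaussian
limits, might then take over. Lemma~\ref{lem:disc} rules this out: a disconnected set can only
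contribute if a connected subgraph of $s$ contributes much more. A single fourth-order estimate
then gives both the normal approximation and the concentration of $\hat\sigma_s^2$. Complete
proofs are in Sections~\ref{sec:proofclt}--\ref{sec:proofmain}.

\begin{remark}
The argument is conditional on $(U,V)$. Theorem~\ref{thm:main}(i) therefore also holds when the
expected degrees are deterministic, provided that they satisfy \eqref{eq:weights} below.
\end{remark}

\subsection{Goodness-of-fit statistics based on star frequencies}

The statistic $Z_s$ can be computed in polynomial time, but it involves motifs larger than $s$.
We now give a cheaper statistic, which requires only $F_s$ and the degrees, and we determine the
behaviour of $W_s$. We work in the following framework, which contains that of \citet{OLR}.
\begin{itemize}
\item[(A)] The functions $g,h$ are fixed and bounded, $m\asymp n\to\infty$ and $\rho\to0$.
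\end{itemize}
For two signed embeddings of a motif $H$, set
\[
B_H(\psi,\psi')=\prod_{w\in H}
\frac{M_{\deg\psi(w)+\deg\psi'(w)-\deg_Hw}}{M_{\deg\psi(w)}\,M_{\deg\psi'(w)}},
\]
where the product is over the nodes of $H$, and $M_k$ stands for $g_k$ at a top node and for
$h_k$ at a bottom node. Define
\begin{equation}\label{eq:tau}
\tau_s^2=\sum_{H\in\Ccal_s}\frac1{\aut(H)\,\mu_H}
\sum_{\psi,\psi'}\sgn\psi\,\sgn\psi'\,B_H(\psi,\psi'),
\qquad T_s=\frac{F_s-\Fbar_s}{\Fbar_s\,\hat\tau_s},
\end{equation}
where $\hat\tau_s^2$ uses $(F_1,\hat g_k,\hat h_k)$ in place of $(\rho,g_k,h_k)$.

\begin{theorem}\label{thm:plugin}
Assume (A) and $\Psi\to\infty$.
\begin{itemize}
\item[(i)] If $\eps_g\eps_h>0$, or if $\Psi/N\to0$, then $T_s\tod\Ncal(0,1)$.
\item[(ii)] If $\Psi/N\to0$, then $W_s\tod\Ncal(0,1)$.
\item[(iii)] If $\Psi/N\to\infty$ and $g,h$ are not both constant, then $W_s\to0$ in probability.
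\end{itemize}
\end{theorem}

\begin{remark}
Let $\rho\asymp m^{-a}n^{-b}$ and, with minima over the subgraphs of $s$ that have an edge,
\[
\beta_0=\min_H\frac{p_H+q_H}{|H|},\qquad \beta_1=\min_H\frac{p_H+q_H-1}{|H|}.
\]
These are the two thresholds that govern raw counts in \citet{CCCB}. The statistic $Z_s$ is
asymptotically standard normal exactly when $a+b<\beta_0$. Part (ii) applies when
$\beta_1<a+b<\beta_0$, which is the analogue of the range of \citet{GL}. Part (iii) applies when
$a+b<\beta_1$. Now $\beta_1>2/d$: the ratio defining $\beta_1$ is at least $1$ for a forest and
at least $3/d$ otherwise, and $d\ge3$. Hence Theorem~1 of \citet{OLR} fails on its whole stated
range when $g$ or $h$ is not constant. The step at fault is their Lemma~1, which discards
$\Fbar_s-\phi_s$. Table~\ref{tab:range} gives some values.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{clccc}
$s$ & shape & $2/d$ & $\beta_1$ & $\beta_0$\\ \hline
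5 & path with three edges & $2/3$ & $1$ & $4/3$\\
6 & $4$-cycle & $1/2$ & $3/4$ & $1$\\
10 & path with four edges & $1/2$ & $1$ & $5/4$\\
15 & $4$-cycle with a pendant edge & $2/5$ & $3/4$ & $1$\\
16 & complete $2\times3$ motif & $1/3$ & $2/3$ & $5/6$
\end{tabular}
\caption{Thresholds for $a+b$. Motifs are numbered as in \citet{OLR}.}\label{tab:range}
\end{table}

\paragraph{Illustration.}
For the path with three edges, the four terms of \eqref{eq:tau} factorize:
\[
\tau_5^2=\frac1{mn\rho}\Big(\frac{g_3}{g_2^2}-1+\frac1{n\rho g_2}\Big)
\Big(\frac{h_3}{h_2^2}-1+\frac1{m\rho h_2}\Big).
\]
For the seed dispersal network, the frequencies in Tables~1 and~2 of \citet{OLR} give
$\hat\tau_5\approx0.018$ and $T_5\approx-4.8$, whereas $W_5=-0.21$. This value is only
indicative, since the inputs are rounded and $T_s$ is not exactly centred at finite size.

\subsection{Power of the goodness-of-fit test}

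Let $z$ be the standard normal quantile of order $1-\alpha/2$, and reject the B-EDD model when
$D_s^2>z^2|\hat\sigma_s^2|$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:var}, the level tends
to $\alpha$ uniformly over $\Mcal_K$ as $\Phi\to\infty$. We consider the local alternatives
\begin{equation}\label{eq:alt}
\pi_{ij}=\rho\,g(U_i)h(V_j)\{1+\delta\,\eta(U_i,V_j)\},\qquad 0<\delta\to0,
\end{equation}
where $\eta$ is fixed and $|\eta|\le1$. The sensitivity of $s$ to $\eta$ is the following sum
over the edges of $s$:
\[
I_s(\eta)=\sum_{uv}\iint\eta(x,y)
\Big\{\frac{g(x)^{\deg u}}{g_{\deg u}}-g(x)\Big\}
\Big\{\frac{h(y)^{\deg v}}{h_{\deg v}}-h(y)\Big\}\,dx\,dy .
\]

\begin{theorem}\label{thm:power}
Assume (A), \eqref{eq:alt} and $I_s(\eta)\ne0$.
\begin{itemize}
\item[(i)] If $\delta^2\Psi\to\infty$, the power of the test tends to one.
\item[(ii)] If $\Psi/N\to\infty$ and $\delta^2N\to0$, then $W_s\to0$ in probability.
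\item[(iii)] If $\delta^2mn\rho\to0$, no test has an asymptotic power larger than its level.
\end{itemize}
\end{theorem}

When $a+b<2/d$, we have $\Psi=mn\rho$ for large $N$. Indeed, $\mu_H\gtrsim N^3\rho^2$ if $H$ has
three nodes and $\mu_H\gtrsim N^4\rho^d$ if it has more. In this range the test thus attains the
optimal scale $\delta\asymp N^{-1+(a+b)/2}$, while $W_s$ misses all these alternatives for
$\delta=o(N^{-1/2})$.

\section{Proofs}\label{sec:proofs}

\subsection{Definitions and technical lemmas}

\paragraph{Orthogonal expansion.}
We use a graph-indexed expansion in the manner of \citet{JN}. Write $\pi_{ij}=\rho x_iy_j$,
$\bar x_k=m^{-1}\sum_ix_i^k$ and $\bar y_k=n^{-1}\sum_jy_j^k$. A set $S$ of pairs is regarded as
a motif without isolated nodes. Substitute $G_e=\pi_e+\xi_e$ in $F_{s^\pm}$. A position of
$s^\pm$ contributes to $\xi_S$ when its inverse restricts to an embedding $\psi$ of $S$. Hence
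\begin{equation}\label{eq:exp}
\rho^{-2d}D_s=\sum_{S\ne\emptyset}c(S)\,\xi_S,\qquad
c(S)=\frac{\kappa(S)}{(m)_{p_S}(n)_{q_S}\rho^{|S|}},\qquad
\kappa(S)=\sum_\psi\sgn\psi\;X_\psi Y_\psi ,
\end{equation}
where $\psi$ runs over the signed embeddings of $S$. If $I$ is the set of top nodes of $S$,
\begin{equation}\label{eq:X}
X_\psi=\prod_{i\in I}x_i^{\deg\psi(i)-\deg_Si}\;\Av\prod_{u\notin\psi(I)}x_{i_u}^{\deg u}.
\end{equation}
The average is over the injections $u\mapsto i_u$ of the remaining top nodes of $s^\pm$ into
$\{1,\dots,m\}\setminus I$. The factor $Y_\psi$ is defined in the same way from the bottom
nodes. Since $s^+$ and $s^-$ have the same degrees, for a given $S$ the factor $X_\psi$
\emph{depends on $\psi$ only through the list} $(\deg\psi(i))_{i\in I}$. We may therefore index
$X$, and likewise $Y$, by this list.

\paragraph{Gluings.}
Let $t$ have connected components $t_1,\dots,t_r$. A \emph{gluing} of $t$ is a partition of its
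nodes in which each block has a single type and at most one node from each component. We
identify it with the quotient graph $Q$, multiple edges being merged. It is \emph{proper} if
some block has at least two nodes. Sorting tuples of embeddings by their coincidences gives, for
every graph $A$,
\begin{equation}\label{eq:glue}
\prod_{k=1}^r\inj(t_k,A)=\inj(t,A)+\sum_{Q\text{ proper}}\inj(Q,A).
\end{equation}

\begin{lemma}\label{lem:glue}
If $\Phi\ge1$ and all components of $t$ belong to $\Ccal_s$, every proper gluing satisfies
$\mu_Q\le\mu_t/\Phi$.
\end{lemma}

\begin{proof}
View the $t_k$ as subgraphs of $Q$ and put $H_k=t_k\cap(t_1\cup\dots\cup t_{k-1})$. Then
$\mu_t=\mu_Q\prod_{k\ge2}\mu_{H_k}$. An empty $H_k$ has $\mu_{H_k}=1$. A non-empty one is
isomorphic to a subgraph of $s$, so $\mu_{H_k}\ge\Phi$. At least one is non-empty.
\end{proof}

\begin{lemma}\label{lem:basic}
In $\Mcal_K$, and also under \eqref{eq:alt}, the following bounds hold.
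\begin{itemize}
\item[(a)] For every motif $t$, $\Var(F_t)\lesssim\rho^{2|t|}/\Phi_t$.
\item[(b)] If $\Phi\ge1$, then
$\E\big|F_sF_1^d-\prod_u\Gamma_{\deg u}\prod_v\Lambda_{\deg v}-D_s\big|\lesssim\rho^{2d}/\Phi$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Occurrences at node-disjoint positions are independent. Two independent uniform positions
overlap in a given way, with common subgraph $H$, with probability $O(m^{-p_H}n^{-q_H})$. The
covariance of the two occurrences is then $O(\rho^{2|t|-|H|})$.

(b) Apply \eqref{eq:glue} with $t=s^\pm$ and $A=\Gcal$, and divide by the product of the numbers
of positions of the components. The first term on the right becomes
$F_t\{1+O(1/m+1/n)\}$. Each other term has expectation $O(\rho^{2d}\mu_Q/\mu_t)$, and
Lemma~\ref{lem:glue} applies.
\end{proof}

Let $\Qcal$ be the set of quadruples $(S_1,\dots,S_4)$ of sets of pairs with the following
properties: each $S_k$ is isomorphic to a member of $\Ccal_s$, their union $J$ is connected, and
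every edge of $J$ lies in at least two of them.

\begin{lemma}\label{lem:four}
If $\Phi\ge1$, every quadruple in $\Qcal$ satisfies $\mu_J\le\Phi^{-1}\prod_k\mu_{S_k}^{1/2}$.
\end{lemma}

\begin{proof}
Let $J_r$ be the graph of the nodes and edges that lie in at least $r$ of the $S_k$. Since
$J_1=J_2=J$, we have $\prod_k\mu_{S_k}=\mu_J^2\mu_{J_3}\mu_{J_4}$. It remains to prove that
$\mu_{J_3}\mu_{J_4}\ge\Phi^2$.

We first show that each $S_k$ has a node in $J_3$. If a node lies in exactly two of the sets,
every edge of $J$ at this node lies in exactly these two sets. So if $S_k$ avoided $J_3$, it
would contain every edge of $J$ that touches it, and $J=S_k$ by connectedness. All nodes of $J$
would then lie in the same two sets. The other two sets would be empty, which is impossible.

If $J_4$ is not empty, then $\mu_{J_4}\ge\Phi$ and
$\mu_{J_3}^3\mu_{J_4}=\prod_k\mu_{J_3\cap S_k}\ge\Phi^4$. Hence
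$(\mu_{J_3}\mu_{J_4})^3\ge\Phi^6$. If $J_4$ is empty, $J_3$ is the node-disjoint union of the
four triple intersections. At least two of them are non-empty, because each $S_k$ meets $J_3$.
Hence $\mu_{J_3}\ge\Phi^2$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let the $G_e$ be independent with $0<\pi_e<1$. Let $f$ be a multilinear polynomial of degree at
most $r$, and let $\ell=\sum_{e\in B}\xi_e$ for a set $B$ of pairs. Then
\[
\|\ell f\|_2\le\big\{2\sqrt{(r+1)\Var(\ell)}+r\big\}\|f\|_2 .
\]
\end{lemma}

\begin{proof}
The $\chi_S=\xi_S/\sqrt{v_S}$ are orthonormal, and $\xi_e^2=v_e+(1-2\pi_e)\xi_e$. If
$f=\sum_Sf_S\chi_S$, the coefficient of $\chi_T$ in $\ell f$ is therefore
\[
\sum_{e\in B\cap T}\sqrt{v_e}\,f_{T\setminus e}
+\sum_{e\in B\setminus T}\sqrt{v_e}\,f_{T\cup e}
+f_T\sum_{e\in B\cap T}(1-2\pi_e).
\]
By the Cauchy--Schwarz inequality, the sums over $T$ of the squares of these three terms are at
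most $(r+1)\Var(\ell)\|f\|_2^2$, $r\Var(\ell)\|f\|_2^2$ and $r^2\|f\|_2^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clt}}\label{sec:proofclt}

\subsubsection{Reduction to fixed weights}

Let $\Omega$ be the event on which
\[
\frac1m\sum_ig(U_i)\ge\frac12,\qquad
\frac1{2m^2}\sum_{i,i'}g(U_i)g(U_{i'})\{g(U_i)-g(U_{i'})\}^2\ge\frac{\eps_g^2}4,
\]
and on which the same holds for the bottom nodes. The second statistic has mean
$(1-1/m)\eps_g^2$. Its summands are at most $K^2\omega_g^2\le K^4\eps_g^2$, so its variance is
$O(\eps_g^4/m)$. Chebyshev's inequality gives $\Prob(\Omega^c)\lesssim1/m+1/n$.

Fix $(U,V)$ in $\Omega$ and delete the nodes with $g(U_i)=0$ or $h(V_j)=0$. These nodes are
isolated, and a proportion at least $1/(2K)$ of each type remains. The deletion multiplies $D_s$
by a factor of order one, and $\sigma_s^2$ and $\hat\sigma_s^2$ by its square. Next, rescale the
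remaining weights to have average one on each side, and absorb the two factors in $\rho$. These
operations change $m$, $n$, $\rho$ and the $\mu_H$ by factors of order one. We may thus assume
that $\pi_{ij}=\rho x_iy_j\le1-1/K$, where
\begin{equation}\label{eq:weights}
\bar x_1=1,\qquad 0<x_i\lesssim1,\qquad |x_i-1|\lesssim\eps_g,\qquad
\bar x_3-\bar x_2^2\gtrsim\eps_g^2,
\end{equation}
and where $y$ satisfies the same conditions with $\eps_h$. Until the end of
Section~\ref{sec:proofvar}, all expectations are taken with these weights fixed.

Write $\rho^{-2d}D_s=L+R$, where $L$ collects the connected sets in \eqref{eq:exp} and $R$ the
disconnected ones. The variables $L$ and $R$ are orthogonal. Put $\sigma_L^2=\E L^2$.

\subsubsection{Study of the connected terms}

A connected set has a signed embedding only if it is isomorphic to some $H\in\Ccal_s$.

\begin{lemma}\label{lem:conn}
If $S$ is isomorphic to $H\in\Ccal_s$, then $|c(S)|\lesssim\theta_H/\mu_H$. Moreover,
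$\sigma_L^2\asymp\Theta$.
\end{lemma}

\begin{proof}
Let $X^0_\psi$ be given by \eqref{eq:X} with the average taken over all maps into
$\{1,\dots,m\}$. The averaged product is $1+O(\eps_g)$, and the two averaging laws are at total
variation distance $O(1/m)$. Thus
\begin{equation}\label{eq:Xest}
X_\psi=1+O(\eps_g),\qquad X_\psi^0=1+O(\eps_g),\qquad X_\psi-X^0_\psi=O(\eps_g/m),
\end{equation}
and similarly for $Y$. If $H$ is an edge, grouping the four edges $uv$, $t_ab_a$, $ub_a$ and
$t_av$ for each edge $a=uv$ of $s$ gives
\[
\kappa(S)=\sum_{uv}(X_{\deg u}-X_1)(Y_{\deg v}-Y_1).
\]
If $H$ is a top star with $k\ge2$ edges, its centre must be sent to a top node $u$ of $s$, and
\[
\kappa(S)=\sum_u\sum_{(v_1,\dots,v_k)}X_{\deg u}\,
(Y_{\deg v_1,\dots,\deg v_k}-Y_{1,\dots,1}),
\]
where $v_1,\dots,v_k$ are distinct neighbours of $u$ in $s$. Bottom stars are symmetric, and
$\theta_H=1$ for all other $H$. By \eqref{eq:Xest}, $|\kappa(S)|\lesssim\theta_H$ in every case.
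This proves the first claim and the bound $\sigma_L^2\lesssim\Theta$.

We turn to the lower bound. Let $z$ stand for $x$ at top nodes and for $y$ at bottom nodes. For
any map $\alpha$ from the nodes of $H$ to those of $\Gcal$, injective or not, set
\[
\kappa_H^0(\alpha)=\sum_\psi\sgn\psi\prod_{w\in H}
\frac{z_{\alpha(w)}^{\deg\psi(w)-\deg_Hw}}{\bar z_{\deg\psi(w)}}.
\]
We equip the functions of $\alpha$ with the inner product
$\langle f,f'\rangle=\Av_\alpha\big[f(\alpha)f'(\alpha)\prod_wz_{\alpha(w)}^{\deg_Hw}\big]$. Put
$A_s=\prod_{w\in s}\bar z_{\deg w}\asymp1$. Replacing $X,Y$ by $X^0,Y^0$ in $\kappa$ yields
$A_s\kappa_H^0$. The factorized formulas above and \eqref{eq:Xest} give
$|\kappa^0_H|\lesssim\theta_H$, and $|\kappa(\alpha H)-A_s\kappa_H^0(\alpha)|\lesssim\theta_H/\Phi$
for injective $\alpha$. Each copy of $H$ arises from $\aut(H)$ positions, and a proportion
$O(1/\Phi)$ of the maps $\alpha$ is not injective. Therefore
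\begin{equation}\label{eq:classvar}
\sum_{S\simeq H}c(S)^2\pi_S
=\frac{A_s^2\|\kappa_H^0\|^2+O(\theta_H^2/\Phi)}{\aut(H)\,\mu_H}.
\end{equation}
Since $v_S\asymp\pi_S$ and $\Phi$ is large, it suffices to show that
$\|\kappa_H^0\|\gtrsim\theta_H$.

Let $W$ consist of both nodes if $H$ is an edge, of one leaf if $H$ is a larger star, and of no
node otherwise. The function $f(\alpha)=\prod_{w\in W}(z_{\alpha(w)}-\bar z_2)$ satisfies
$\|f\|\lesssim\theta_H$, and
\[
\langle\kappa_H^0,f\rangle=\sum_\psi\sgn\psi\prod_{w\in W}C_{\deg\psi(w)}(z),\qquad
C_k(x)=\frac1{m\bar x_k}\sum_ix_i^k(x_i-\bar x_2).
\]
We have $C_1=0$. For $k\ge2$, using $\bar x_2\ge1$,
\[
C_k(x)=\frac1{m\bar x_k}\sum_ix_i(x_i^{k-1}-\bar x_2^{k-1})(x_i-\bar x_2)
\ge\frac{\bar x_2^{k-2}}{\bar x_k}(\bar x_3-\bar x_2^2)\gtrsim\eps_g^2 .
\]
Every embedding in $s^-$ sends a node of $W$ to a node of degree one; if $W$ is empty there is no
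such embedding. So all terms with a negative sign vanish. Since each node of $s$ has a neighbour
of degree at least two, some embedding in $s$ sends all of $W$ to nodes of degree at least two.
Hence $\langle\kappa_H^0,f\rangle\gtrsim\theta_H^2$, and the Cauchy--Schwarz inequality
concludes.
\end{proof}

\subsubsection{Study of the disconnected terms}

\begin{lemma}\label{lem:disc}
We have $\E R^2\lesssim\Theta/\Phi$.
\end{lemma}

\begin{proof}
There are boundedly many shapes of sets $S$, and each shape contributes
$O(\max_S\kappa(S)^2/\mu_S)$ to $\E R^2$. So we fix a disconnected $S$ and prove that
$\kappa(S)^2/\mu_S\lesssim\Theta/\Phi$. The identity
\[
XY=1+(X-1)+(Y-1)+(X-1)(Y-1)
\]
splits $\kappa(S)$ into four sums. To each sum we attach a set of labelled nodes and a family of
connected motifs, called \emph{neutral}:
\begin{center}
\begin{tabular}{cccc}
summand & order of the sum & labelled nodes & neutral motifs\\ \hline
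$1$ & $O(1)$ & none & all stars\\
$X-1$ & $O(\eps_g)$ & top & top stars\\
$Y-1$ & $O(\eps_h)$ & bottom & bottom stars\\
$(X-1)(Y-1)$ & $O(\eps_g\eps_h)$ & all & none
\end{tabular}
\end{center}
Fix a row. By the definition of $\theta_H$, the corresponding sum is $O(\theta_H)$ for every
non-neutral $H\in\Ccal_s$.

A label is an integer, and an embedding of a labelled motif in $s^\pm$ is required to send each
labelled node to a node whose degree equals its label. Let $\Delta(Q)$ be the number of such
embeddings of $Q$ in $s^+$ minus their number in $s^-$. A neutral motif has $\Delta=0$. Indeed,
it is a star with $k$ unlabelled leaves, and both numbers equal the sum of $(\deg w)_k$ over the
admissible images $w$ of its centre.

\emph{Claim. Let $Q$ be a labelled motif without isolated nodes, with $\Delta(Q)\ne0$. There is a
non-neutral $H\in\Ccal_s$ with $\mu_H\le\mu_Q$, and with $\mu_H\le\mu_Q/\Phi$ if $Q$ is
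disconnected.}

We argue by induction on the number of nodes. Since $Q$ embeds in $s^+$ or in $s^-$, its
components belong to $\Ccal_s$. If one of them is non-neutral, take it as $H$: each other
component contributes a factor at least $\Phi$ to $\mu_Q$. Otherwise all components are neutral.
Identity \eqref{eq:glue} holds for labelled motifs if only nodes with equal labels are glued, and
its left side is then the same for $A=s^+$ and $A=s^-$. Thus $\Delta(Q)=-\sum_{Q'}\Delta(Q')$,
where $Q'$ runs over the proper gluings. Some $Q'$ has $\Delta(Q')\ne0$. It has fewer nodes than
$Q$, and $\mu_{Q'}\le\mu_Q/\Phi$ by Lemma~\ref{lem:glue}. The induction hypothesis applied to
$Q'$ proves the claim.

The summand of the chosen row depends on $\psi$ only through the degrees of the images of the
labelled nodes. Its sum is therefore a linear combination of the numbers $\Delta(S)$ over the
labellings of $S$. If this sum is not zero, the claim provides a non-neutral $H\in\Ccal_s$ with
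$\mu_S\ge\Phi\mu_H$. The square of the sum, divided by $\mu_S$, is then
$O(\theta_H^2/(\Phi\mu_H))=O(\Theta/\Phi)$.
\end{proof}

Lemmas~\ref{lem:conn} and~\ref{lem:disc} prove part (i). They also give
\begin{equation}\label{eq:DL}
\rho^{-4d}\sigma_s^2=\sigma_L^2\{1+O(1/\Phi)\},\qquad
\|D_s/\sigma_s-L/\sigma_L\|_2\lesssim\Phi^{-1/2}.
\end{equation}

\subsubsection{Normal approximation}

We follow the discrete Malliavin--Stein argument \citep{NPR,PT}, which we write out in full. Put
\[
L'_e=\sum_{S\ni e,\ S\text{ connected}}\frac{c(S)}{|S|}\,\xi_{S\setminus e},\qquad
\Sigma=\sum_ev_e\,L'_e\,\partial_eL,
\]
and, for a multilinear polynomial $f$ and $1\le k\le2d$,
\[
P_k(f)=\sum_{|S|=k}G_S\,(\partial_Sf)^2\prod_{e\in S}(1-\pi_e).
\]

\begin{lemma}\label{lem:conc}
The quantities $\Var(\Sigma)$, $\Var(P_k(L))$ and $\sum_ev_e\E(\partial_eL)^4$ are
$O(\sigma_L^4/\Phi)$.
\end{lemma}

\begin{proof}
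The quadruples of $\Qcal$ fall into boundedly many overlap patterns. A pattern with union $J$ has
$O(m^{p_J}n^{q_J})$ realizations. By Lemmas~\ref{lem:four} and~\ref{lem:conn},
\begin{equation}\label{eq:foursum}
\sum_{\Qcal}\rho^{|J|}\prod_k|c(S_k)|
\lesssim\max_{\Qcal}\ \mu_J\prod_k\frac{\theta_{S_k}}{\mu_{S_k}}
\le\frac1\Phi\max_{\Qcal}\prod_k\frac{\theta_{S_k}}{\mu_{S_k}^{1/2}}
\le\frac{\Theta^2}\Phi\asymp\frac{\sigma_L^4}\Phi .
\end{equation}
Both $\Sigma$ and $P_k(L)$ are sums over connected $S_1,S_2$ and non-empty
$B\subset S_1\cap S_2$. Up to a constant in $[0,1]$, each term is $c(S_1)c(S_2)$ times
$\xi_{S_1\setminus B}\,\xi_{S_2\setminus B}$ times either $v_B$ or $G_B$. Consider the covariance
of two terms, indexed by $(S_1,S_2,B)$ and $(S_3,S_4,B')$. It is zero if $S_1\cup S_2$ and
$S_3\cup S_4$ share no edge, by independence. It is also zero if some edge lies in only one of
the four sets, since this edge gives an independent centred factor. In the remaining cases the
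quadruple belongs to $\Qcal$. The factors $\xi_e$, $v_e$ and $G_e$ are bounded by one and have
absolute mean $O(\rho)$, so the covariance is $O(\rho^{|J|}\prod_k|c(S_k)|)$. Thus
\eqref{eq:foursum} bounds both variances.

The last quantity is the sum of $v_e\,\E\prod_kc(S_k)\xi_{S_k\setminus e}$ over $e$ and over
connected $S_1,\dots,S_4\ni e$. Again only quadruples of $\Qcal$ contribute, with the same bound.
\end{proof}

Rescale $L$ so that $\sigma_L=1$. Then $L=\sum_e\xi_eL'_e$, $\E\Sigma=1$ and
$\sum_ev_e\E(L_e')^2\le1$. For a $1$-Lipschitz $\varphi$, the Stein equation
$f'(x)-xf(x)=\varphi(x)-\E\varphi(\Ncal(0,1))$ has a solution with $|f'|\le1$ and $|f''|\le2$
\citep[Lemma~2.4]{CGS}. Since $L'_e$ does not depend on $G_e$,
\[
\E\{Lf(L)\}=\sum_ev_e\,\E\big[L'_e\{f(L|_{G_e=1})-f(L|_{G_e=0})\}\big].
\]
The two arguments of $f$ differ by $\partial_eL$, and one of them equals $L$. The difference in
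braces is therefore $f'(L)\,\partial_eL$ up to an error of at most $(\partial_eL)^2$. It follows
that
\begin{align*}
|\E\{f'(L)-Lf(L)\}|&\le\E|\Sigma-1|+\sum_ev_e\,\E\{|L'_e|(\partial_eL)^2\}\\
&\le\Var(\Sigma)^{1/2}+\Big\{\sum_ev_e\E(\partial_eL)^4\Big\}^{1/2}\lesssim\Phi^{-1/2}.
\end{align*}
Together with \eqref{eq:DL}, this proves part (ii). \qed

\subsection{Proof of Lemma~\ref{lem:var}}\label{sec:proofvar}

We first control the estimation of the edge probabilities. Put
\[
r_1=G_{i+}/n-\rho x_i,\qquad r_2=G_{+j}/m-\rho y_j,\qquad r_3=F_1-\rho .
\]
When $F_1>0$,
\[
\frac{G_{i+}G_{+j}}{G_{++}}-\pi_{ij}
=\frac{\rho y_jr_1+\rho x_ir_2+r_1r_2-\pi_{ij}r_3}{F_1}.
\]
We use this identity when $F_1\ge\rho/2$. Otherwise,
$|\hat\pi_{ij}-\pi_{ij}|\le1\le2|r_3|/\rho$. In all cases,
\[
|\hat\pi_{ij}-\pi_{ij}|\lesssim|r_1|+|r_2|+|r_1r_2|/\rho+|r_3|/\rho .
\]
Let $f$ have degree at most $2d$. Lemma~\ref{lem:mult}, applied twice for the product $r_1r_2$,
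bounds $\E\{f^2(\hat\pi_{ij}-\pi_{ij})^2\}$ by a constant times
\[
\Big\{\frac{n\rho+1}{n^2}+\frac{m\rho+1}{m^2}
+\frac{(n\rho+1)(m\rho+1)+mn\rho+1}{(mn\rho)^2}\Big\}\E f^2 .
\]
Since $m$, $n$ and $mn\rho$ are at least $\Phi$, we obtain
\begin{equation}\label{eq:pihat}
\E\{f^2(\hat\pi_{ij}-\pi_{ij})^2\}\lesssim\E f^2/\Phi .
\end{equation}

Write $D=L+R$, and define $\hat P_k$ as $P_k$ with $\hat\pi$ in place of $\pi$. By the definition
of $\hat\sigma_s^2$ and by \eqref{eq:jack},
\[
\rho^{-4d}\hat\sigma_s^2=\sum_{k=1}^{2d}(-1)^{k+1}\hat P_k(D),\qquad
\sigma_L^2=\sum_{k=1}^{2d}(-1)^{k+1}\E P_k(L).
\]
As $\pi_e\le Kv_e$, identity \eqref{eq:jack} also gives, for any $f$ of degree at most $2d$,
\begin{equation}\label{eq:ES}
\E P_k(f)\le\sum_{S\ne\emptyset}\E\{G_S(\partial_Sf)^2\}\lesssim\Var(f).
\end{equation}
The square roots of $P_k$ and $\hat P_k$ are Euclidean norms of vectors indexed by $S$. The
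triangle inequality and the bound $1-\pi_e\ge1/K$ yield
\[
\{\hat P_k(D)^{1/2}-P_k(L)^{1/2}\}^2
\lesssim\sum_{|S|=k}\sum_{e\in S}(G_S\,\partial_SD)^2(\hat\pi_e-\pi_e)^2+P_k(R).
\]
By \eqref{eq:pihat}, \eqref{eq:ES} and Lemma~\ref{lem:disc}, the right side has expectation
$O(\sigma_L^2/\Phi)$. With Lemma~\ref{lem:conc}, this shows that
\[
\zeta=\sum_{k=1}^{2d}\Big\{\frac{|\hat P_k(D)^{1/2}-P_k(L)^{1/2}|}{\sigma_L}
+\frac{|P_k(L)-\E P_k(L)|}{\sigma_L^2}\Big\}
\]
satisfies $\E\zeta^2\lesssim1/\Phi$. When $\zeta\le1$, we have $P_k(L)\lesssim\sigma_L^2$, hence
$|\hat P_k(D)-\E P_k(L)|\lesssim\zeta\sigma_L^2$ for each $k$. Therefore
$\min\{1,|\rho^{-4d}\hat\sigma_s^2/\sigma_L^2-1|\}\lesssim\zeta$, and \eqref{eq:DL} completes the
proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

(i) Since $d_{BL}\le2$, we may assume that $\Phi$ is large. On $\Omega$, put
$r=\hat\sigma_s^2/\sigma_s^2-1$. Let $\varphi$ be $1$-Lipschitz and bounded by one. Separating
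the cases $|r|\le1/2$ and $|r|>1/2$ gives
\[
|\varphi(Z_s)-\varphi(D_s/\sigma_s)|\le4(1+|D_s|/\sigma_s)\min(1,|r|).
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:var}, the right side has conditional
expectation $O(\Phi^{-1/2})$. Proposition~\ref{prop:clt} gives the result.

(ii) Sufficiency follows from (i). Suppose that $\Psi$ does not tend to infinity. Pass to a
subsequence along which $\Psi$ is bounded and each $\mu_H$, $H\subset s$, has a limit in
$[0,\infty]$. Decreasing events are positively correlated under a product measure \citep{Har},
and $1-x\ge e^{-Kx}$ on $[0,1-1/K]$. Hence, for a subgraph $H$ with an edge,
\[
\Prob(F_H=0\mid U,V)\ge\prod_{S}(1-\pi_S)\ge e^{-O(\mu_H)},
\]
where the product is over the copies of $H$.

Suppose first that $\mu_H$ is bounded for some star $H\in\Ccal_s$. Both $s^+$ and $s^-$ contain
$H$, so $\Prob(Z_s=0)$ is bounded away from zero. This excludes a normal limit.

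Otherwise $\Phi_{s^-}\to\infty$. Lemma~\ref{lem:basic}(a) gives $\Var(F_{s^-})=o(\rho^{4d})$,
while $\E F_{s^-}\ge\rho^{2d}$ by Jensen's inequality. As $\Psi$ is bounded, the event
$\{F_s=0\}$ has probability at least some $\gamma>0$. On this event $s^+$ has no embedding in
$\Gcal$, so
\[
D_s=-F_{s^-},\qquad |\hat\sigma_s^2|\le\sum_{S\ne\emptyset}G_S(\partial_SF_{s^-})^2 .
\]
The last sum is $o_P(\rho^{4d})$ by \eqref{eq:ES}, which holds given any value of $(U,V)$. Thus
$\liminf\Prob(Z_s=0\text{ or }Z_s\le-x)\ge\gamma$ for every $x>0$. This again excludes a normal
limit. \qed

\subsection{Proof of Theorem~\ref{thm:plugin}}\label{sec:proofplugin}

For large $N$ the models lie in a fixed class $\Mcal_K$, and $\Psi$ is attained in $\Ccal_s$.
Arguing along subsequences, we may assume that one of the following holds.
\begin{itemize}
\item[(a)] $N\rho$ is bounded away from zero. Then $\Phi_t\gtrsim N$ for every star $t$.
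\item[(b)] $N\rho\to0$. Then $s$ is a tree, because a cycle would have $\mu_H\to0$. Moreover,
$\mu_H/\mu_s\to\infty$, and so $\mu_H/\Psi\to\infty$, for every $H\in\Ccal_s$ other than $s$.
\end{itemize}
In both cases, if $\Psi/N\to0$, every star $H\in\Ccal_s$ satisfies $\mu_H/\Psi\to\infty$. Hence
$\Theta\asymp1/\Psi$ under either assumption of part (i).

\paragraph{The estimates.}
By Lemma~\ref{lem:basic}(a), we have $F_1/\rho\to1$, $\hat g_{\deg u}\to g_{\deg u}$ and
$\hat h_{\deg v}\to h_{\deg v}$ in probability, for all nodes $u,v$ of $s$. In particular,
$\Fbar_s/\phi_s\to1$. All other $\hat g_k,\hat h_k$ are $O_P(1)$ by Markov's inequality, so
the plug-in version $\hat B_H$ of each $B_H$ is $O_P(1)$. In case (a), all $\hat g_k,\hat h_k$
are consistent. In case (b), the terms $H\ne s$ of $\tau_s^2$ and $\hat\tau_s^2$ are
$o_P(1/\Psi)$, and the term $H=s$ involves only moments indexed by degrees of $s$. In both cases,
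\begin{equation}\label{eq:tauhat}
\hat\tau_s^2=\tau_s^2+o_P(1/\Psi).
\end{equation}

\paragraph{The numerator.}
Use \eqref{eq:exp} with the original weights $x_i=g(U_i)$ and $y_j=h(V_j)$. Then
$|\kappa(S)|\lesssim1$, so the disconnected sets contribute $O(\Psi^{-2})$ to
$\rho^{-4d}\sigma_s^2$. The derivation of \eqref{eq:classvar} used the normalization of the
weights only to extract the factor $\theta_H$. On $\Omega$, it holds for the original weights
with $\theta_H$ replaced by one. Expanding the square shows that $\|\kappa_H^0\|^2$ is the inner
sum in \eqref{eq:tau}, with $\bar x_k,\bar y_k$ in place of $g_k,h_k$. Since $v_S/\pi_S\to1$
uniformly, the law of large numbers gives
\begin{equation}\label{eq:sigtau}
\sigma_s^2/(\rho^d\phi_s)^2=\tau_s^2+o_P(1/\Psi).
\end{equation}
Next, $\Psi\le mn\rho=o(N^2)$, so $1/\Phi=o(\Psi^{-1/2})$. Lemma~\ref{lem:basic}(b) then gives
\begin{equation}\label{eq:num}
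\frac{F_s-\Fbar_s}{\Fbar_s}=\frac{D_s}{\rho^d\phi_s}+o_P(\Psi^{-1/2})=O_P(\Psi^{-1/2}).
\end{equation}
Under the assumptions of (i), Proposition~\ref{prop:clt}(i) and \eqref{eq:sigtau} show that
$\tau_s^2\asymp1/\Psi$. Part (i) follows from Proposition~\ref{prop:clt}(ii) and
\eqref{eq:tauhat}--\eqref{eq:num}.

\paragraph{The denominator of $W_s$.}
An overlap of two positions of $s$ is described by a non-empty partial injection $\iota$ of the
node set of $s$ into itself. Let $H_\iota$ be the graph on the domain of $\iota$ formed by the
edges of $s$ that $\iota$ sends to edges of $s$. For two independent uniform positions, this
overlap has probability $w_\iota\sim m^{-p_{H_\iota}}n^{-q_{H_\iota}}$. The two occurrences are
then both present with probability $\phi_s^2\rho^{-|H_\iota|}B_{H_\iota}(\mathrm{id},\iota)$.
Therefore
\begin{equation}\label{eq:Vhat}
\frac{\widehat\Var(F_s)}{\Fbar_s^2}
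=\sum_\iota w_\iota\big\{F_1^{-|H_\iota|}\hat B_{H_\iota}(\mathrm{id},\iota)-1\big\},
\end{equation}
and the term indexed by $\iota$ is $O_P(1/\mu_{H_\iota})$.

Suppose that $\Psi/N\to0$. Then $\sum_\iota w_\iota=O(1/N)=o(1/\Psi)$. The terms in which
$H_\iota$ is edgeless, disconnected or a star are $o_P(1/\Psi)$, and so are the star terms of
$\hat\tau_s^2$. For a non-star $H\in\Ccal_s$, all signed embeddings are embeddings in $s$. The
map $(\psi,\psi')\mapsto(\psi'\circ\psi^{-1},\psi(H))$ is $\aut(H)$-to-one onto the pairs formed
by an overlap $\iota$ and a spanning subgraph of $H_\iota$ isomorphic to $H$. If
$\psi(H)\ne H_\iota$, then $\mu_H\ge\mu_{H_\iota}/\rho\ge\Psi/\rho$, and the corresponding term
of $\hat\tau_s^2$ is $o_P(1/\Psi)$. The remaining terms match those of \eqref{eq:Vhat}, up to
factors tending to one. Thus $\widehat\Var(F_s)/\Fbar_s^2=\hat\tau_s^2+o_P(1/\Psi)$, and (ii)
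follows from (i).

Suppose now that $\Psi/N\to\infty$. Then $N\rho\to\infty$, so we are in case (a). In
\eqref{eq:Vhat}, the terms in which $H_\iota$ has at least two nodes are
$O_P(1/\Psi+1/N^2)=o_P(1/N)$. Summing the other terms gives
\begin{equation}\label{eq:Vdense}
\frac{\widehat\Var(F_s)}{\Fbar_s^2}
=\frac1m\Var\Big(\sum_u\frac{g(U_1)^{\deg u}}{g_{\deg u}}\Big)
+\frac1n\Var\Big(\sum_v\frac{h(V_1)^{\deg v}}{h_{\deg v}}\Big)+o_P(1/N).
\end{equation}
The two sums are strictly increasing functions of $g(U_1)$ and $h(V_1)$, so at least one of the
variances is positive. By \eqref{eq:num}, $W_s=O_P(\sqrt{N/\Psi})$, which proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:power}}

Under \eqref{eq:alt}, $\rho^{-2d}\E(D_s\mid U,V)$ is the average over positions $\alpha$ of
\[
\prod_wz_{\alpha(w)}^{\deg w}
\Big\{\prod_{e\in\alpha(s^+)}(1+\delta\eta_e)-\prod_{e\in\alpha(s^-)}(1+\delta\eta_e)\Big\},
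\]
where $z$ denotes the weights $g(U_i),h(V_j)$ and $\eta_{ij}=\eta(U_i,V_j)$. This kernel is
$O(\delta)$, so the average has variance $O(\delta^2/N)$. Expanding to first order and grouping
the edges $uv$, $t_ab_a$, $ub_a$, $t_av$ shows that its mean is
$\delta A\,I_s(\eta)+O(\delta^2)$, where $A=\prod_ug_{\deg u}\prod_vh_{\deg v}\ge1$.

In (i) and (ii) we have $\Psi\to\infty$. Since $\pi_{ij}\lesssim\rho$, the coefficient of $\xi_S$
in $\rho^{-2d}D_s$ is still $O(1/\mu_S)$, and it vanishes unless $S$ embeds in $s^+$ or $s^-$.
Hence $\Var(D_s\mid U,V)\lesssim\rho^{4d}/\Psi$. Inequality \eqref{eq:ES} does not use the product
form, so $\E|\hat\sigma_s^2|\lesssim\rho^{4d}/\Psi$ as well. Altogether,
\[
\rho^{-2d}D_s=\delta\{A\,I_s(\eta)+o_P(1)\}+O_P(\Psi^{-1/2}),\qquad
\rho^{-4d}|\hat\sigma_s^2|=O_P(1/\Psi),
\]
which proves (i).

For (ii), the same expansion and Lemma~\ref{lem:basic} give
$(F_s-\Fbar_s)/\Fbar_s=o_P(N^{-1/2})$. As $\delta\to0$, the $\hat g_k,\hat h_k$ still converge to
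$g_k,h_k$, so \eqref{eq:Vdense} remains valid. The condition $I_s(\eta)\ne0$ implies that $g$ is
not constant. Hence $W_s\to0$ in probability.

For (iii), compare \eqref{eq:alt} with the B-EDD model $(\rho,g,h)$. Given $(U,V)$, the
Kullback--Leibler divergence for one entry is at most the corresponding $\chi^2$ divergence,
which is $O(\rho\delta^2)$. The divergence between the two laws of $\Gcal$ is therefore
$O(mn\rho\,\delta^2)$. By Pinsker's inequality, their total variation distance tends to zero.
\qed

\end{document}
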